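# Adaptive multilevel SQP methods for PDE-constrained optimization without discrete stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Ziems and Ulbrich for adaptive multilevel SQP methods requires Hilbert spaces and uniformly invertible discrete state Jacobians, and it gives stationarity along a subsequence. We construct an adaptive inexact SQP method that needs no stability of the discretization. We assume uniformly convex spaces, nested conforming discretizations, and an inf-sup condition for the full undiscretized constraint Jacobian. The problem functions are bounded and have bounded Lipschitz derivatives on a convex set containing the iterates and trial points. The error estimators, for the linearized state equation and the adjoint equation, are reliable with an unknown constant and can be reduced by refinement. Under these assumptions the residuals of the infinite-dimensional optimality system are square summable along the whole sequence, and each iteration solves a bounded number of discrete subproblems. The iterates converge in norm if a Łojasiewicz inequality holds at an accumulation point. We verify the assumptions of a variant with restarts for Navier–Stokes control with the unstable $P_1$–$P_0$ pair, for a nonmonotone boundary control problem, and for a quasilinear problem in $W^{1,r}$.

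**Key words.** Optimal control, adaptive finite elements, stabilized SQP, inf-sup condition, a posteriori error estimators, uniform convexity.

## 1. Introduction

In this paper we show that an adaptive multilevel sequential quadratic programming (SQP) method can be globally convergent on unstable discretizations. We consider

$$\min_{y\in Y,\,u\in U} f(y,u)\quad\text{subject to}\quad C(y,u)=0,\tag{1.1}$$

where $y$ is the state, $u$ is the control, and $C:Y\times U\to V^*$ is a partial differential equation in weak form.

Adaptive multilevel methods begin on a coarse grid and use a posteriori error estimators to refine it while the optimization proceeds. The main result of Ziems and Ulbrich [27, Theorem 4.15] states that, for their method, the lower limit of the residuals in the infinite-dimensional optimality system is zero. They assume that $Y$ and $U$ are Hilbert spaces, that $C_y$ is invertible, and that the inverses of the discrete state Jacobians are bounded uniformly over all grids. Their algorithm also checks a condition on exact infinite-dimensional norms, [27, (3.23)], for which they give a heuristic implementation.

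The stability assumption is restrictive. It excludes unstable element pairs, and for indefinite operators it is usually available only on fine meshes. In $W^{1,r}$ it is delicate on adaptive meshes even for the Laplacian [14]. Invertibility of $C_y$ itself fails at some states of the boundary control example in [27].

We remove these assumptions with a new algorithm. Under A.1–A.4 of section 3.2, which are summarized in the abstract, we prove the following.

1. The residuals are square summable, with a bound independent of the grids. They therefore tend to zero along the whole sequence, and a tolerance $\varepsilon$ is met after $O(\varepsilon^{-2})$ discrete subproblems (Theorem 4.5). The discrete constraint Jacobian may be rank deficient on every grid.
2. Suppose that a discrete feasible point is known, that $f$ is bounded below, and that the nearly feasible part of a level set is bounded. Then a variant with restarts needs the inf-sup condition only on that set, and no assumption on where the iterates lie (Theorem 4.7).
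3. If a Łojasiewicz inequality holds at an accumulation point, then states, controls and multipliers converge in norm (Theorem 4.8).

Two ideas are involved. First, we regularize the SQP subproblem in both variables and measure its residual by a convex gap function that can only grow under refinement. Uniform convexity then limits how often refinement can spoil a computed step. Once a step survives refinement, the estimators let us apply the continuous inf-sup condition to the multipliers that actually occur. Second, the acceptance test compares values of the Lagrangian, which do not depend on the grid, with a computable reference value. Infinite-dimensional norms appear only in the proof.

The method of [27] was extended to control constraints in [26] and to time-dependent problems in [23]. Recent adaptive trust-region methods [3, 15] work with the reduced problem. They allow unknown estimator constants, and [3] allows a Banach state space, but they need a control-to-state map and approximate solutions of the state equation to any accuracy. Whole-sequence stationarity and $O(\varepsilon^{-2})$ bounds are known for reduced trust-region methods [2, 5]. The SQP method of [17] treats surjective Jacobians and inexact linear solves in Hilbert spaces, but not adaptive discretization. That adaptivity can make a discrete inf-sup condition unnecessary was observed for linear equations in [4, 9, 10]; see [8] for nonlinear equations and [11] for linear-quadratic control. We know of no earlier global convergence theorem for the nonconvex problem (1.1) on adaptive grids that dispenses with both discrete stability and a control-to-state map.

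Several tools are borrowed. The dual regularization is that of stabilized SQP [22, 24]. The gap function is a self-dual functional in the sense of [16], and relative gap tests are used for proximal steps in [2]. The averaging argument in Lemma 4.1 is James's tree argument [18]. Our Lyapunov function is modeled on [12], and the reference value is related to the watchdog technique [7]. We do not bound the size of the grids or prove superlinear convergence.

Section 2 fixes the setting, section 3 describes the algorithm, and section 4 contains the convergence analysis. Section 5 discusses implementation and estimators, and section 6 treats three applications.

We write $X=Y\times U$ and $x=(y,u)$, with $\|x\|^2=\|y\|^2+\|u\|^2$. On $X\times V$ we use the sum of the norms. Generic constants $K$ do not depend on the iteration or the grid.

## 2. Optimality conditions and discretization

### 2.1. Optimality conditions

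For $z=(x,\lambda)\in X\times V$ let $l(z)=f(x)+\langle C(x),\lambda\rangle$ and

$$\chi(z)=\|l_x(z)\|_{X^*}+\|C(x)\|_{V^*}.\tag{2.1}$$

We call $z$ *stationary* if $\chi(z)=0$. The quantity $\chi$ is equivalent to the residual in [27, Theorem 4.15].

Throughout, $X$ and $V$ are uniformly convex Banach spaces. We use this property in the following form [25, Theorem 2]: for all $M,a>0$ there is $m>0$ such that

$$\Big\|\frac{v+w}{2}\Big\|^2\le\frac{\|v\|^2+\|w\|^2}{2}-m\qquad\text{if }\|v\|,\|w\|\le M,\ \|v-w\|\ge a.\tag{2.2}$$

It holds in Hilbert spaces, in $L^r$ and $W^{1,r}_0$ for $1<r<\infty$, and in finite $\ell^2$-sums of such spaces.

### 2.2. Discretized problem

A *grid* $h$ is a pair of finite-dimensional subspaces $X_h\subset X$ and $V_h\subset V$. Refinement enlarges these spaces. We require no relation between their dimensions.

For a functional $g$ on $X$ or $V$, let $\|g\|_h$ be the norm of its restriction to $X_h$ or $V_h$. Then $\|g\|_h\le\|g\|$, and $\|g\|_h$ does not decrease under refinement. As in [27], these discrete norms are regarded as computable. We put $\chi_h(z)=\|l_x(z)\|_h+\|C(x)\|_h$.

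**Example 2.1.** Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded polyhedral Lipschitz domain. Let $Y=V=H^1_0(\Omega)^n\times L^2_0(\Omega)$, $U=L^2(\Omega)^n$ and $y=(w,\pi)$. For $\nu,\alpha>0$ and $w_d\in L^2(\Omega)^n$ consider

$$f(y,u)=\tfrac12\|w-w_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2,$$

$$\langle C(y,u),(v,q)\rangle=\nu(\nabla w,\nabla v)+b(w,w,v)-(\pi,\operatorname{div}v)-(q,\operatorname{div}w)-(u,v),$$

where $b(w,w',v)=\frac12((w\cdot\nabla)w',v)-\frac12((w\cdot\nabla)v,w')$. We use continuous piecewise linear velocities and controls, and piecewise constant pressures.

A planar triangulation with $n_i$ interior and $n_b\ge4$ boundary vertices has at least $2n_i+n_b-2$ triangles. There are thus more pressure unknowns than velocity unknowns, so some discrete $q\neq0$ is orthogonal to the divergence of every discrete velocity. Hence the discrete constraint Jacobian, including its control part, fails to be surjective on every such grid and at every point.

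## 3. A multilevel stabilized SQP algorithm

### 3.1. Main components

**3.1.1. Error estimators.** We use estimators that satisfy, for $x,s\in X_h$ and $\lambda\in V_h$,

$$\begin{aligned}\|C(x)+C_x(x)s\|&\le c_{\rm rel}\big(\eta_{C,h}(x,s)+\|C(x)+C_x(x)s\|_h\big),\\ \|l_x(x,\lambda)\|&\le c_{\rm rel}\big(\eta_{l,h}(x,\lambda)+\|l_x(x,\lambda)\|_h\big).\end{aligned}\tag{3.1}$$

The constant $c_{\rm rel}$ need not be known. With $\eta_h(z)=\eta_{C,h}(x,0)+\eta_{l,h}(z)$ we have

$$\chi_h(z)\le\chi(z)\le c_{\rm rel}\big(\eta_h(z)+\chi_h(z)\big).\tag{3.2}$$

**3.1.2. The stabilized step.** Fix $\kappa>0$. Let $z=(x,\lambda)$ be the current iterate, $\theta\in(0,1]$ a parameter, and $H\in\mathcal L(X,X^*)$ a symmetric positive semidefinite Hessian approximation. Write $A=C_x(x)$. The step $p=(s,d)$ approximates the saddle point of

$$\min_{s\in X_h}\max_{d\in V_h}\ \langle l_x(z),s\rangle+\tfrac12\langle Hs,s\rangle+\tfrac\kappa2\|s\|^2+\langle C(x)+As,d\rangle-\tfrac\theta2\|d\|^2.\tag{3.3}$$

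This finite-dimensional problem is convex–concave and coercive in each variable, so it has a saddle point on every grid.

For any $p\in X\times V$ put $G=l_x(x,\lambda+d)+Hs$ and $E=C(x)+As$. We define the *gap*

$$\Gamma_h(p)=\Big[\frac\kappa2\|s\|^2+\langle G,s\rangle+\frac{\|G\|_h^2}{2\kappa}\Big]+\Big[\frac\theta2\|d\|^2-\langle E,d\rangle+\frac{\|E\|_h^2}{2\theta}\Big].\tag{3.4}$$

If $p\in X_h\times V_h$, the two brackets are bounded below by

$$\frac{(\kappa\|s\|-\|G\|_h)^2}{2\kappa}\quad\text{and}\quad\frac{(\theta\|d\|-\|E\|_h)^2}{2\theta},\tag{3.5}$$

respectively. They are the Fenchel–Young gaps of the two optimality conditions of (3.3), so both vanish at the saddle point.

The terms $\pm\langle As,d\rangle$ in (3.4) cancel. With $Q(p)=\frac\kappa2\|s\|^2+\frac\theta2\|d\|^2$ this gives

$$\Gamma_h(p)=Q(p)+\langle l_x(z)+Hs,s\rangle-\langle C(x),d\rangle+\frac{\|G\|_h^2}{2\kappa}+\frac{\|E\|_h^2}{2\theta}.\tag{3.6}$$

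Thus $\Gamma_h-Q$ is convex on all of $X\times V$, and $\Gamma_h(p)$ does not decrease under refinement.

**3.1.3. Refinement of the grids.** Let $\omega>0$ be the current discrete residual.

**Algorithm 3.1** (step computation). For $j=1,2,\dots$:

- **T.1.** Compute $p=(s,d)\in X_h\times V_h$ with $\Gamma_h(p)\le2^{-j}\theta^2\omega^2$.
- **T.2.** Keeping $p$ fixed, refine until $\eta_{C,h}(x,s)+\eta_{l,h}(x,\lambda+d)\le\theta\omega$.
- **T.3.** If $\Gamma_h(p)\le\theta^2\omega^2$ on the resulting grid, return $p$.

We call one execution of T.1–T.3 a *pass*. Step T.2 involves no equation solves.

**3.1.4. Acceptance test.** The algorithm maintains a reference value $R$ and sets $R^+=R-\theta^2\omega^2$. For $t\in[\theta,1]$, the trial point $z^+=(x^+,\lambda^+)=z+tp$ is *admissible* if

$$\|p\|\le\omega/\theta\quad\text{and}\quad\|\lambda^+\|\le1/\theta.\tag{3.7}$$

An admissible point is *acceptable* if one of the following holds:

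$$t=\theta\quad\text{and}\quad l(z^+)\le R^+,\tag{3.8}$$

$$l(z^+)+\theta^{-1}\big(\chi_h(z^+)+\eta_h(z^+)\big)^2\le R^+.\tag{3.9}$$

Test (3.9) allows full steps even after $\theta$ has been reduced.

### 3.2. Assumptions and algorithm

Let $D\subset X$ be an open convex set that contains $x_k$ and $x_k+s_k$ for all iterations $k$.

- **A.1.** $f$ and $C$ are Fréchet differentiable on $D$. The maps $f,C,f_x,C_x$ are bounded on $D$, and $f_x,C_x$ are Lipschitz continuous there.
- **A.2.** There is $\sigma>0$ with $\|C_x(x)^*v\|_{X^*}\ge\sigma\|v\|$ for all $x\in D\cap X_h$ and $v\in V_h$, on every grid.
- **A.3.** The estimators satisfy (3.1) for $x\in D$. For fixed discrete $x,s,\lambda$, repeated refinement drives $\eta_{C,h}(x,s)+\eta_{l,h}(x,\lambda)$ to zero.
- **A.4.** The operators $H_k$ are chosen symmetric, positive semidefinite and uniformly bounded. The choice $H_k=0$ is allowed.

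**Remark 3.2.** The norm in A.2 is a supremum over all of $X$, not over $X_h$. So A.2 holds if the continuous Jacobian is uniformly surjective. It also follows from the bound on the discrete inverses assumed in [27]. The spaces of [27] are covered as well: there $V^*$ is isomorphic to the Hilbert space $Y$, so $V$ has an equivalent Hilbert norm. Boundedness of the multipliers, assumed in [27], will be proved.

For $s=0$, (3.1) is [27, (3.33)]. Our additional requirement is the case $s\neq0$, which takes the place of [27, (3.23)]. Unlike [27], we do not admit indefinite $H_k$.

**Algorithm 3.3** (multilevel stabilized SQP method).

**S.0.** Choose $\kappa>0$, $\varepsilon_{\rm tol}\ge0$, $\theta_0\in(0,1]$, a grid, and $z_0\in X_h\times V_h$. Set $\bar R_0=+\infty$.

For $k=0,1,2,\dots$:

- **S.1.** Refine until $\eta_h(z_k)\le\max\{\chi_h(z_k),\varepsilon_{\rm tol}\}$. Set $\omega_k=\chi_h(z_k)$. If $\omega_k\le\varepsilon_{\rm tol}$, stop.
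- **S.2.** Set $R_k=\min\{\bar R_k,\ l(z_k)+\omega_k^2/\theta_k\}$. Choose $H_k$ and compute $p_k=(s_k,d_k)$ by Algorithm 3.1.
- **S.3.** Try finitely many $t\in[\theta_k,1]$, ending with $t=\theta_k$. If a trial point is acceptable, take it as $z_{k+1}$, and set $\theta_{k+1}=\theta_k$ and $\bar R_{k+1}=R_k-\theta_k^2\omega_k^2$.
- **S.4.** If none is acceptable, set $z_{k+1}=z_k$, $\theta_{k+1}=\theta_k/2$ and $\bar R_{k+1}=+\infty$.

An iteration that uses S.4 is a *rejection*. A *phase* is a maximal run of iterations with the same $\theta_k$.

Suppose the refinement in S.1 does not end. Then A.3 gives $\varepsilon_{\rm tol}=0$ and $\chi_h(z_k)<\eta_h(z_k)\to0$, so $\chi(z_k)=0$ by (3.2). In this case, and when the algorithm stops with $\varepsilon_{\rm tol}=0$, we say that it *reaches a stationary point*. Whenever S.2 is entered,

$$0<\omega_k\le\chi(z_k)\le2c_{\rm rel}\,\omega_k.\tag{3.10}$$

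## 4. Convergence analysis

Assumptions A.1–A.4 hold in this section unless stated otherwise. We omit the index $k$ when a single iteration is considered.

### 4.1. Termination of the step computation

The first lemma does not use A.2.

**Lemma 4.1.** *The number of passes in Algorithm 3.1 is bounded in terms of $\theta$, $\kappa$, $c_{\rm rel}$, bounds for $\|A\|$ and $\|H\|$, and the constants in (2.2). The bound does not depend on $\omega$ or on the grids.*

*Proof.* Dividing $p$, $l_x(z)$ and $C(x)$ by $\omega$ divides (3.6) by $\omega^2$. We may therefore take $\omega=1$, and then $\|l_x(z)\|+\|C(x)\|\le2c_{\rm rel}$ by (3.10).

Let $p_j$ be the step of pass $j$, and let $\Gamma_j$ be the gap on the grid at the start of that pass. Then

$$\Gamma_j\le\Gamma_{j+1},\qquad\Gamma_j(p_j)\le2^{-j},$$

and the algorithm returns in pass $j$ if $\Gamma_{j+1}(p_j)\le\theta^2$.

By (3.6), $\Gamma_j(p)\ge Q(p)-2c_{\rm rel}\|p\|$. Hence all $p_j$ lie in a fixed ball $\mathcal B$. On $\mathcal B$ the functions $\Gamma_j$ have a common Lipschitz constant $L$. By (2.2), for each $a>0$ there is $m(a)>0$ such that

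$$F\Big(\frac{p+p'}2\Big)\le\frac{F(p)+F(p')}2-m(a)\qquad\text{for }p,p'\in\mathcal B,\ \|p-p'\|\ge a.\tag{4.1}$$

This holds for $F=Q$, and for $F=\Gamma_j$ because $\Gamma_j-Q$ is convex.

Put $a=\theta^2/(2L)$ and choose $b>0$ with

$$(1+L)b<\min\{\theta^2/2,\ m(a)\}.$$

Choose integers $j_0$ and $N$ with $2^{-j_0}\le b$ and $N\,m(b)>\sup_{\mathcal B}Q$. Suppose that $p_{j_0+1},\dots,p_{j_0+2^N}$ are all computed.

Divide these points into dyadic blocks and form the mean of each block. The mean of a block is the midpoint of the means of its two halves. Suppose these two means were always at distance at least $b$. By (4.1), each doubling of the block length would then lower the largest value of $Q$ at a mean by at least $m(b)$. After $N$ doublings $Q$ would be negative, which is impossible. So there are adjacent blocks whose means $\tilde p$ (left) and $\bar p$ (right) satisfy $\|\tilde p-\bar p\|<b$.

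Let $j$ be the last index of the left block. For $i>j$ we have $\Gamma_{j+1}(p_i)\le\Gamma_i(p_i)\le b$. Convexity gives $\Gamma_{j+1}(\bar p)\le b$, and so

$$\Gamma_j(\tilde p)\le\Gamma_{j+1}(\tilde p)\le(1+L)b.$$

The spaces are nested, so $\tilde p$ and $p_j$ both lie in the discrete spaces of pass $j$. There $\Gamma_j\ge0$ by (3.5). If $\|p_j-\tilde p\|\ge a$, then (4.1) would give

$$0\le\Gamma_j\big((p_j+\tilde p)/2\big)\le(1+L)b-m(a)<0.$$

Hence $\|p_j-\tilde p\|<a$, and

$$\Gamma_{j+1}(p_j)\le(1+L)b+La\le\theta^2.$$

The algorithm thus returns in pass $j$, although $p_{j+1}$ was computed. This contradiction shows that there are fewer than $j_0+2^N$ passes. ∎

### 4.2. Auxiliary estimates

For the returned step write $\hat\lambda=\lambda+d$, $\hat g=l_x(x,\hat\lambda)$ and $\chi=\chi(z)$.

**Lemma 4.2.** *There are $\theta^*\in(0,1]$ and $K_1>0$, independent of $\lambda$, such that for $\theta\le\theta^*$*

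$$\langle\hat g,s\rangle\le-\tfrac\kappa2\|s\|^2+\theta^2\chi^2,\qquad\|\hat g\|\le K_1(\|s\|+\theta\chi),\tag{4.2}$$

$$\|p\|\le K_1\chi,\qquad\|E\|\le K_1\theta\chi,\tag{4.3}$$

$$\|\hat\lambda\|\le K_1+\tfrac12\|\lambda\|.\tag{4.4}$$

*Proof.* Both brackets in (3.4) are nonnegative, so each is at most $\theta^2\omega^2\le\theta^2\chi^2$. Since $\langle\hat g,s\rangle\le\langle G,s\rangle$, the first inequality in (4.2) follows. From (3.5) we obtain

$$\|G\|_h\le\kappa\|s\|+\sqrt{2\kappa}\,\theta\chi,\qquad\|E\|_h\le\theta\|d\|+\sqrt2\,\theta\chi.$$

Now $\hat g=G-Hs$. So T.2 and (3.1) give the second inequality in (4.2), and also $\|E\|\le K\theta(\|d\|+\chi)$. By A.2,

$$\sigma\|d\|\le\|A^*d\|=\|\hat g-l_x(z)\|\le K(\|s\|+\chi).$$

Hence $\|E\|\le K\theta(\|s\|+\chi)$. Using $As=E-C(x)$, we find

$$\tfrac\kappa2\|s\|^2\le\theta^2\chi^2-\langle l_x(z),s\rangle+\langle C(x)-E,d\rangle\le K\chi(\|s\|+\chi)+K\theta(\|s\|+\chi)^2.$$

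For small $\theta$ this implies $\|s\|\le K\chi$, and (4.3) follows.

A second application of A.2 gives

$$\sigma\|\hat\lambda\|\le\|\hat g-f_x(x)\|\le K(1+\theta\chi+\|s\|).$$

Since $C$ and $f_x$ are bounded,

$$\tfrac\kappa2\|s\|^2\le\theta^2\chi^2-\langle f_x(x),s\rangle+\langle C(x)-E,\hat\lambda\rangle\le K(1+\theta\chi)(1+\theta\chi+\|s\|).$$

Thus $\|s\|\le K(1+\theta\chi)$, and then $\|\hat\lambda\|\le K(1+\theta\chi)$. Finally $\chi\le K(1+\|\lambda\|)$, which proves (4.4) for small $\theta$. ∎

By (4.4) and convexity, if $\Lambda\ge2K_1$ and $\theta\le\theta^*$, then

$$\|\lambda\|\le\Lambda\quad\Longrightarrow\quad\|\lambda+td\|\le\Lambda\ \text{ for all }t\in[0,1].\tag{4.5}$$

### 4.3. Acceptance of steps

For $\rho,\delta>0$ define

$$\Psi(z)=l(z)+\rho\|C(x)\|_{V^*}^2+\delta\|l_x(z)\|_{X^*}^2.$$

The algorithm never evaluates $\Psi$. We use only convexity of the norms, not their differentiability.

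**Lemma 4.3.** *Let $\Lambda\ge2K_1$. There is $K_2>0$ with the following property. Whenever*

$$0<\delta\le\frac{\kappa}{2K_2},\qquad\rho\ge K_2+\frac{K_2^2}{2\delta}+\frac\delta2,\tag{4.6}$$

*there is $\bar\theta\in(0,\theta^*]$ such that $\|\lambda\|\le\Lambda$ and $\theta\le\bar\theta$ imply*

$$\Psi(z+\theta p)\le\Psi(z)-\theta^2\chi^2.$$

*Proof.* Let $z^+=z+\theta p$, $c=\|C(x)\|$ and $e=\|l_x(z)\|$. Define $c_+$ and $e_+$ likewise at $z^+$. Constants may now depend on $\Lambda$; in particular $\chi\le K$.

By A.1, (4.3) and (4.5),

$$l(z^+)\le l(z)+\theta\big(\langle l_x(z),s\rangle+\langle C(x),d\rangle\big)+K\theta^2\chi^2.$$

The expression in parentheses equals $\langle\hat g,s\rangle-\langle E,d\rangle+2\langle C(x),d\rangle$. Lemma 4.2 therefore gives

$$l(z^+)\le l(z)+\theta\big(-\tfrac\kappa2\|s\|^2+K_2\chi c+K\theta\chi^2\big).\tag{4.7}$$

Next, Lipschitz continuity of the derivatives yields

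$$C(x+\theta s)=(1-\theta)C(x)+\theta E+O(\theta^2\|s\|^2),$$

$$l_x(z^+)=(1-\theta)l_x(z)+\theta\hat g+O(\theta\|s\|).$$

Consequently

$$c_+\le(1-\theta)c+\theta\cdot K\theta\chi,\qquad e_+\le(1-\theta)e+\theta\cdot K(\|s\|+\theta\chi).$$

By convexity of the square, after enlarging $K_2$,

$$c_+^2\le(1-\theta)c^2+K\theta^3\chi^2,\qquad e_+^2\le(1-\theta)e^2+K_2\theta(\|s\|^2+\theta^2\chi^2).\tag{4.8}$$

Combining (4.7) and (4.8), we obtain

$$\frac{\Psi(z^+)-\Psi(z)}\theta\le-\Big(\frac\kappa2-K_2\delta\Big)\|s\|^2+K_2(c+e)c-\rho c^2-\delta e^2+K(1+\rho+\delta)\theta\chi^2.$$

We have $K_2ec\le\frac\delta2e^2+\frac{K_2^2}{2\delta}c^2$. By (4.6), the right-hand side is therefore at most

$$-\tfrac\delta2(c^2+e^2)+K(1+\rho+\delta)\theta\chi^2\le-\big(\tfrac\delta4-K(1+\rho+\delta)\theta\big)\chi^2.$$

This is at most $-\theta\chi^2$ for small $\theta$. ∎

We decrease $\bar\theta$ so that also

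$$1/\bar\theta\ge\max\{\Lambda,\ 2c_{\rm rel}K_1,\ 4c_{\rm rel}^2\rho,\ 4c_{\rm rel}^2\delta\}.\tag{4.9}$$

**Lemma 4.4.** *Suppose that $\theta_k\le\bar\theta$, $\|\lambda_k\|\le\Lambda$ and $\Psi(z_k)\le\bar R_k$. Then iteration $k$ is not a rejection, and $\|\lambda_{k+1}\|\le\Lambda$ and $\Psi(z_{k+1})\le\bar R_{k+1}$.*

*Proof.* By (3.10) and (4.9), $\Psi(z_k)\le l(z_k)+\omega_k^2/\theta_k$. Hence $\Psi(z_k)\le R_k$.

The point $z^+=z_k+\theta_kp_k$ is admissible by (4.3), (4.5) and (4.9). Lemma 4.3 gives

$$l(z^+)\le\Psi(z^+)\le R_k-\theta_k^2\omega_k^2.$$

So (3.8) holds, and some trial point is accepted. If it is $z^+$, the bound on $\Psi$ has just been shown. Any other accepted point satisfies (3.9), and by (3.2) and (4.9) the left-hand side of (3.9) is an upper bound for $\Psi$ at that point. In both cases (4.5) bounds the new multiplier. ∎

### 4.4. Global convergence result

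**Theorem 4.5.** *Let $X$ and $V$ be uniformly convex and let A.1–A.4 hold. Then there is a constant $K$, independent of the grids and of $\varepsilon_{\rm tol}$, such that Algorithm 3.3 has the following properties.*

1. *There are at most $K$ rejections. Each iteration needs at most $K$ passes of Algorithm 3.1, and $\|\lambda_k\|\le K$ for all $k$.*
2. *Summing over all iterations that enter S.2,*
$$\sum_k\Big(\|l_x(x_k,\lambda_k)\|_{X^*}+\|C(x_k)\|_{V^*}\Big)^2\le K.$$
3. *If $\varepsilon_{\rm tol}>0$, the algorithm stops after at most $K\varepsilon_{\rm tol}^{-2}$ subproblems (3.3), at a point with $\chi(z_k)\le2c_{\rm rel}\varepsilon_{\rm tol}$. If $\varepsilon_{\rm tol}=0$, it reaches a stationary point or $\lim_{k\to\infty}\chi(z_k)=0$.*

*Proof.* Let $\Lambda=\max\{\|\lambda_0\|,1/\theta^*,2K_1\}$. While $\theta_k>\theta^*$, accepted multipliers have norm at most $\Lambda$ by (3.7). Afterwards (4.5) applies. So $\|\lambda_k\|\le\Lambda$ for all $k$, and $l(z_k)$ and $\chi(z_k)$ are bounded.

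Fix $\delta,\rho,\bar\theta$ for this $\Lambda$ as in section 4.3. Every phase begins with $\bar R_k=+\infty$. By Lemma 4.4 and induction, a phase with $\theta_k\le\bar\theta$ contains no rejection. Hence $\theta_k\ge\min\{\theta_0,\bar\theta/2\}$ for all $k$. This bounds the number of rejections, and Lemma 4.1 bounds the number of passes.

Every accepted step satisfies

$$l(z_{k+1})\le R_{k+1}\le R_k-\theta_k^2\omega_k^2,\tag{4.10}$$

with $\bar R_{k+1}$ in place of $R_{k+1}$ if the algorithm does not enter S.2 again. If the steps $k_0,\dots,k_1$ of a phase are accepted, then

$$\theta_{k_0}^2\sum_{k=k_0}^{k_1}\omega_k^2\le l(z_{k_0})+\omega_{k_0}^2/\theta_{k_0}-l(z_{k_1+1})\le K.$$

There are boundedly many phases, and each rejection contributes one bounded term to $\sum_k\omega_k^2$. With (3.10) this proves assertion 2.

Each iteration that enters S.2 has $\chi(z_k)>\varepsilon_{\rm tol}$. Assertion 3 therefore follows from assertions 1 and 2, and from (3.2) at termination. ∎

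**Remark 4.6.** Without A.2 there is an alternative. If there are finitely many rejections, then (3.7) bounds the multipliers and (4.10) still gives $\sum_k\chi(z_k)^2<\infty$. If there are infinitely many, then

$$\liminf_{k\to\infty}\ \inf_{\|v\|=1}\|C_x(x_k)^*v\|_{X^*}=0.$$

Otherwise the proof above, which uses A.2 only at the iterates, would apply from the start of a late phase. So the method can fail only by approaching a degeneracy of the continuous problem.

The assumption that the iterates stay in $D$ can be removed when a discrete point $x_0$ with $C(x_0)=0$ is known. *Algorithm 3.3 with restarts* differs from Algorithm 3.3 in three ways:

- It starts with $z_0=(x_0,0)$ and $\bar R_0=f(x_0)+1$.
- Admissibility also requires $\|x^+\|\le1/\theta$.
- Step S.4 sets $z_{k+1}=z_0$ and $\bar R_{k+1}=f(x_0)+1$. It halves $\theta_k$ as before and keeps the grid.

**Theorem 4.7.** *Let $X$ and $V$ be uniformly convex. Let $f$ be bounded below, and let $f,C$ be differentiable on $X$ with derivatives that are Lipschitz continuous on bounded sets. Assume A.3 with $D=X$, and A.4. Suppose that for some $\tau>0$ the set*

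$$S_\tau=\{x\in X:\ f(x)\le f(x_0)+2,\ \|C(x)\|\le\tau\}$$

*is bounded, and that the inequality in A.2 holds for $x\in S_\tau$. Then the iterates of Algorithm 3.3 with restarts are bounded, and the assertions of Theorem 4.5 hold.*

*Proof.* Use the constants of A.1 on a ball $D$ that contains all points within distance $1$ of $S_\tau$. Lemma 4.2 then holds at iterates in $S_\tau$.

Take $\Lambda=2K_1$. Choose $\delta$ as in (4.6) and so small that $\delta\|f_x(x_0)\|^2\le1$. Then $\Psi(z_0)\le f(x_0)+1$.

If $\|\lambda\|\le\Lambda$ and $\Psi(z)\le f(x_0)+1$, then

$$f(x)-\Lambda\|C(x)\|+\rho\|C(x)\|^2\le f(x_0)+1.$$

Since $f$ is bounded below, we can choose $\rho$ as in (4.6) and so large that this inequality implies $x\in S_\tau$.

Finally decrease $\bar\theta$ so that $\|x\|\le1/\bar\theta$ on $D$, and so that $\bar\theta\|s\|\le1$ for the steps of Lemma 4.2 with $\|\lambda\|\le\Lambda$. Then $x+\theta s\in D$ for $\theta\le\bar\theta$, and Lemmas 4.3 and 4.4 hold at iterates in $S_\tau$.

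Consider a phase with $\theta_k\le\bar\theta$. Induction with Lemma 4.4 shows that throughout this phase

$$\|\lambda_k\|\le\Lambda,\qquad\Psi(z_k)\le\bar R_k\le f(x_0)+1,\qquad x_k\in S_\tau,$$

and that there is no rejection. Hence $\theta_k\ge\min\{\theta_0,\bar\theta/2\}$ for all $k$. Admissibility now bounds all iterates. The remainder of the proof of Theorem 4.5 applies unchanged. ∎

### 4.5. Convergence of the iterates

The reference values $R_k$ let us use the classical finite length argument [1].

**Theorem 4.8.** *In the setting of Theorem 4.5 or 4.7, let the sequence $(z_k)$ be infinite. Suppose it has an accumulation point $z^*$ in norm, with $x^*\in D$ in the first case. Suppose that for some $\gamma\in[\frac12,1)$*

$$|l(z)-l(z^*)|^\gamma\le K\chi(z)\quad\text{for all }z\text{ near }z^*.\tag{4.11}$$

*Then $z^*$ is stationary, $\sum_k\chi(z_k)<\infty$, and $z_k\to z^*$. The convergence is R-linear if $\gamma=\frac12$. Otherwise $\|z_k-z^*\|=O(k^{-(1-\gamma)/(2\gamma-1)})$.*

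*Proof.* Stationarity follows from $\chi(z_k)\to0$. In the last phase $\theta$ is constant and

$$0\le R_k-l(z_k)\le\omega_k^2/\theta\to0.$$

By (4.10), the numbers $b_k=R_k-l(z^*)$ therefore decrease strictly to zero.

If $k$ is large and $z_k$ lies in the neighborhood of (4.11), then

$$b_k\le|l(z_k)-l(z^*)|+\omega_k^2/\theta\le K\omega_k^{1/\gamma}.$$

Concavity of $t\mapsto t^{1-\gamma}$, together with (4.10) and (3.7), gives

$$b_k^{1-\gamma}-b_{k+1}^{1-\gamma}\ge(1-\gamma)b_k^{-\gamma}\theta^2\omega_k^2\ge\frac{\omega_k}K\ge\frac\theta K\|z_{k+1}-z_k\|.$$

Start at an index where both $\|z_k-z^*\|$ and $b_k$ are small. Summation shows that the sequence never leaves the neighborhood, and that $\sum_{j\ge k}\omega_j\le Kb_k^{1-\gamma}$. So $(z_k)$ converges, necessarily to $z^*$, and $\|z_k-z^*\|\le Kb_k^{1-\gamma}$. The rates follow from $b_k-b_{k+1}\ge b_k^{2\gamma}/K$. ∎

**Corollary 4.9.** *In the setting of Theorem 4.7, let $X$ and $V$ be Hilbert spaces and let $l$ be real analytic. Suppose that $l'=\mathcal L_0+\mathcal N$, where $\mathcal L_0$ is a linear isomorphism and $\mathcal N$ maps bounded sets to relatively compact sets. Then every infinite sequence of iterates converges in norm to a stationary point.*

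*Proof.* The iterates are bounded and $l'(z_k)\to0$. Hence $z_k=\mathcal L_0^{-1}(l'(z_k)-\mathcal N(z_k))$ has an accumulation point $z^*$, which is stationary. The derivative of a compact map is compact, so $l''(z^*)$ is Fredholm of index zero. An analytic function on a Hilbert space satisfies (4.11) at every critical point where its Hessian is Fredholm of index zero [13, Theorem 1]. Theorem 4.8 now applies. ∎

## 5. Implementation

### 5.1. Computation of the step

In Hilbert spaces, let $M_X$ and $M_V$ be the Gram matrices of the discrete bases. Then (3.3) is the linear system

$$\begin{pmatrix}H+\kappa M_X&A^T\\A&-\theta M_V\end{pmatrix}\begin{pmatrix}s\\d\end{pmatrix}=-\begin{pmatrix}l_x\\C\end{pmatrix}.$$

Its matrix is nonsingular whatever the rank of $A$. If $(r_1,r_2)$ is the residual of an approximate solution, then

$$\Gamma_h=\frac1{2\kappa}r_1^TM_X^{-1}r_1+\frac1{2\theta}r_2^TM_V^{-1}r_2.$$

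So T.1 is a residual test that any convergent iterative solver can meet. In Banach spaces, T.1 is the approximate minimization of a finite-dimensional convex function whose minimum is zero.

### 5.2. Residual based error estimators

We verify A.3 for local refinement by bisection of shape-regular conforming simplicial meshes in $\mathbb R^n$. Let $1<q<\infty$. Consider a functional on $W^{1,q'}(\Omega)$ or $W^{1,q'}_0(\Omega)$, scalar or vector valued, of the form

$$g(v)=\int_\Omega(g_1\cdot\nabla v+g_0v)+\int_{\partial\Omega}g_\partial v.\tag{5.1}$$

Here $g_0$ and $g_\partial$ are in $L^q$, and $g_1\in W^{1,q}(T)$ on each element $T$. Put $h_T=|T|^{1/n}$ and

$$\eta^q=\sum_T\eta_T^q,\qquad\eta_T^q=h_T^q\|g_0-\operatorname{div}g_1\|_{L^q(T)}^q+h_T\|J\|_{L^q(\partial T)}^q.$$

On interior faces $J$ is the normal jump of $g_1$. On Neumann faces it is the normal component of $g_1$ plus $g_\partial$. On Dirichlet faces it is zero.

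Let $I_h$ be the Scott–Zhang operator [21] onto continuous piecewise linear functions. As in [27, section 6.2], split $g(v)=g(v-I_hv)+g(I_hv)$. Elementwise integration by parts bounds the first term by $K\eta\|v\|$. Stability of $I_h$ bounds the second by $K\|g\|_h\|v\|$. Hence

$$\|g\|\le K(\eta+\|g\|_h),$$

with $K$ independent of $g$.

Now keep $g_0,g_1,g_\partial$ fixed and bisect $T$ at least once. The jump vanishes on the new faces inside $T$, so the indicators $\eta_{T'}^q$ of the children sum to at most $2^{-1/n}\eta_T^q$; compare [6]. If the marked elements carry a fixed fraction of $\eta^q$ (Dörfler marking), then $\eta$ decreases geometrically. For several functionals we take the union of the marked sets. This gives A.3 without requiring the maximal mesh size to tend to zero.

A component of a residual that acts on an $L^2$ space needs no estimator if its Riesz representative lies in the discrete space. Its discrete and continuous norms then coincide.

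## 6. Applications

We consider three problems. In each, $\alpha>0$ and the desired state is square integrable.

**(P1) Navier–Stokes control.** This is Example 2.1, with any viscosity $\nu>0$ and $x_0=0$.

**(P2) Nonmonotone boundary control.** This is [27, Problem 7.2], on a bounded Lipschitz polygon. Minimize $\frac12\|y-y_d\|_{L^2(\Gamma_O)}^2+\frac\alpha2\|u\|_{L^2(\Gamma_C)}^2$ subject to

$$-\Delta y+y^3-y=1\ \text{ in }\Omega,\qquad\partial_ny=u\ \text{ on }\Gamma_C,\qquad\partial_ny=0\ \text{ on }\partial\Omega\setminus\Gamma_C.$$

The sets $\Gamma_O$ and $\Gamma_C\ne\emptyset$ are unions of boundary edges of the initial mesh. We take $Y=V=H^1(\Omega)$ with linear elements, and their traces as discrete controls. The starting point is $x_0=(\xi,0)$, where $\xi$ is the real root of $\xi^3-\xi=1$. At $y\equiv1/\sqrt3$ the operator $C_y$ and all its discretizations annihilate constants. So the invertibility assumption of [27] fails on every convex set containing the states $0$ and $\xi$.

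**(P3) Quasilinear control.** On a bounded polyhedral Lipschitz domain in $\mathbb R^n$, $n\in\{2,3\}$, minimize $\frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2$ subject to

$$-\operatorname{div}(a(y)\nabla y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.$$

Here $a\ge a_0>0$ has a locally Lipschitz derivative. By [19, Theorem 0.5] there is $r\in(n,4]$ such that $\Delta:W^{1,r}_0\to W^{-1,r}$ is an isomorphism. We take $Y=W_0^{1,r}$, $V=W_0^{1,r'}$ and $U=L^2$, with linear elements for all three, and $x_0=0$.

**Theorem 6.1.** *Apply Algorithm 3.3 with restarts to (P1), (P2) or (P3). Use $\varepsilon_{\rm tol}=0$, operators $H_k$ as in A.4, the estimators and marking of section 5.2, and any initial mesh admissible for bisection. Then the algorithm reaches a stationary point, or its iterates are bounded and $\sum_k\chi(z_k)^2<\infty$. In the latter case, for (P1) and (P2), the whole sequence converges in norm to a stationary point.*

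*Proof.* In all three problems $f\ge0$, and the controls in $S_\tau$ are bounded. The derivatives are Lipschitz continuous on bounded sets. Indeed, $f$ and $C$ are continuous polynomials in (P1) and (P2), and $W^{1,r}\subset L^\infty$ in (P3).

The linearized state residuals and the adjoint residuals have the form (5.1). We use $q=2$ in (P1) and (P2), and $q=r$ and $q=r'$, respectively, in (P3). The control gradients, and the divergences in (P1), lie in the discrete spaces. So A.3 holds. It remains to check boundedness of $S_\tau$, the inf-sup condition and, for (P1) and (P2), the splitting in Corollary 4.9.

*Problem (P1).* Let $x\in S_\tau$. Testing with $(w,-\pi)$ and using the continuous inf-sup condition for the divergence, we get

$$\nu\|\nabla w\|^2\le\|u\|\,\|w\|_{L^2}+\tau(\|\nabla w\|+\|\pi\|),$$

$$\|\pi\|\le K\big(\tau+\|u\|+\|\nabla w\|+\|\nabla w\|^2\big).$$

For small $\tau$ these inequalities bound $w$ and $\pi$.

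Let $\mathcal S:Y\to Y^*$ be the Stokes operator, which is a symmetric isomorphism. For $\lambda=(v,q)$,

$$C_y^*\lambda=\mathcal S\lambda+b(\cdot,w,v)+b(w,\cdot,v),\qquad C_u^*\lambda=-v.$$

After moving all derivatives off $v$ by integration by parts, the two convective terms have norm at most $K\|\nabla w\|\,\|v\|_{L^4}$. Moreover, for every $\epsilon>0$,

$$\|v\|_{L^4}\le\epsilon\|\nabla v\|+K_\epsilon\|v\|_{L^2}.$$

Hence $\|\lambda\|\le K\|C_x^*\lambda\|$ on bounded sets.

Take $\mathcal L_0(y,u,\lambda)=(\mathcal S\lambda,\alpha u,\mathcal Sy)$. The remaining affine terms of $l'$ are compact by Rellich's theorem. On bounded sets, each quadratic term is of one of two kinds. It is either bounded in $L^{3/2}$, which embeds compactly in $H^{-1}$, or it is a first derivative of a product of two functions that range over relatively compact subsets of $L^4$. So $l'-\mathcal L_0$ is compact.

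*Problem (P2).* Since $y^4-y^2-y\ge y^2-K$, testing with $y$ gives

$$\|y\|_{H^1}^2\le K+(\tau+K\|u\|)\|y\|_{H^1}\quad\text{on }S_\tau.$$

So $S_\tau$ is bounded.

Suppose the inf-sup condition fails on $S_\tau$. Then there are $x_j\in S_\tau$ and $v_j$ with $\|v_j\|_{H^1}=1$ and $C_x(x_j)^*v_j\to0$. With the Riesz map $\mathcal R$ of $H^1(\Omega)$,

$$C_y(x_j)^*v_j=\mathcal Rv_j+(3y_j^2-2)v_j.$$

Along a subsequence, $y_j$ and $v_j$ converge weakly in $H^1$ and strongly in $L^6$. The last term then converges in $L^2$, so $v_j\to v$ in $H^1$. The limit has norm one and satisfies

$$-\Delta v+(3y^2-1)v=0\ \text{ in }\Omega,\qquad\partial_nv=0\ \text{ on }\partial\Omega,\qquad v=0\ \text{ on }\Gamma_C.$$

Extend $v$ by zero across a piece of $\Gamma_C$. The extension solves an equation of the same form on a larger connected open set, lies in $H^2_{\rm loc}$, and vanishes on an open subset. Its potential is in $L^q$ for every finite $q$. For such potentials, a solution that vanishes on an open subset of a connected planar domain vanishes identically [20]. This contradicts $\|v\|_{H^1}=1$.

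Take $\mathcal L_0(y,u,\lambda)=(\mathcal R\lambda,\alpha u,\mathcal Ry)$. The remainder of $l'$ is compact by the compact Sobolev and trace embeddings.

*Problem (P3).* Put $\Phi(t)=\int_0^ta$. Then $C(y,u)=-\Delta\Phi(y)-u$. Since $L^2\subset W^{-1,r}$, the functions $\Phi(y)$ are bounded in $W^{1,r}_0$ on $S_\tau$. So are the states, because $|\nabla\Phi(y)|\ge a_0|\nabla y|$.

Finally, $C_y(y,u)\,s_y=-\Delta(a(y)s_y)$. Multiplication by $a(y)$ is an automorphism of $W^{1,r}_0$, and its inverse is uniformly bounded for $y$ in a bounded set. This gives the inf-sup condition.

Theorem 4.7 and Corollary 4.9 now prove the assertions. ∎
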